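# How Many Samples Do Ellipsoids Save at a Bottleneck?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rips-type ellipsoid complexes replace the balls of the Rips complex by ellipsoids aligned with estimated tangent spaces. In experiments they find the topology of spaces with bottlenecks from fewer samples. We determine the worst-case saving for noise-free samples from closed $m$-manifolds of bounded curvature and volume whose bottlenecks have width at least $w$. With the true tangent spaces and axis ratio $q$, the sample spacing that guarantees recovery has order exactly $\min\{qw,1/q\}$. For the best $q$, therefore, $O(w^{-m/2}\log(1/w))$ random points suffice, while balls can require order $w^{-m}\log(1/w)$. Our main result is that nearest-neighbor PCA loses this saving. We construct manifolds with a bounded number of components on which, for $w^{-m/2}\le N\le cw^{-m}\log(1/w)$ uniform samples, with high probability every PCA ellipsoid complex joins two components or has an isolated vertex. This holds simultaneously for all axis ratios, all scales, and all neighborhood sizes between the ambient dimension and $cN$. The upper limit on $N$ is sharp up to the constant $c$.

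## Introduction

Recovering the topology of a manifold from a sample is hardest at a bottleneck, where two distant parts of the manifold come close. Balls large enough to cover the gaps in the sample may also reach across the bottleneck. Ellipsoids aligned with the tangent spaces offer a way around this [BKSW18].

Canova, Kališnik, Moser, Rieck and Žegarac [CKM+24] define such complexes for arbitrary point clouds, orienting each ellipsoid by principal component analysis (PCA) of the $k$ nearest neighbors of its center. They report that their complexes work with smaller samples than Rips complexes, especially at bottlenecks. We ask how much of this advantage can be guaranteed.

The classical guarantees are proportional to the reach, which is at most half the width of a bottleneck. Niyogi, Smale and Weinberger [NSW08] allow a sample spacing of about $0.387$ times the reach. Kališnik and Lešnik [KL24] raise this to about $0.913$ for unions of ellipsoids with known tangent spaces. Local PCA is known to be accurate on neighborhoods that are small compared with the reach [AL18]. These results leave open what happens for much sparser samples.

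The closest work in that regime is by Arias-Castro, Chen and Lerman [ACL11]. They show that a higher-order clustering method separates nearby surfaces with roughly the square root of the sample size needed for pairwise spectral clustering. They also argue informally that methods based on local PCA do not share this gain.

For closed $m$-manifolds with bounded curvature and volume, and bottlenecks of width at least $w$, we prove the following.

- **True tangent spaces give a square root, and no more.** With axis ratio $q$, a spacing of order $\min\{qw,1/q\}$ is sufficient and, for worst-case samples, necessary (Theorem 2.1). The best ratio has order $w^{-1/2}$. It gives the exponent of [ACL11], now for the homotopy type.
- **PCA gives only a constant factor in the worst case.** On suitable manifolds, no choice of $q$, of the scale, or of $k\le cN$ succeeds for uniform samples of size $w^{-m/2}\le N\le cw^{-m}\log(1/w)$ (Theorem 3.1). The parameters may be chosen after seeing the data.

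The second statement is our main result. One part of its proof shows that, for each $k$, PCA turns an ellipsoid across the manifold somewhere. This is not yet enough, because very thin ellipsoids could pass between one another without touching. The other part shows that the randomness of the sample prevents this, however the ellipsoids are oriented (Proposition 3.4).

Section 1 fixes the definitions. Section 2 treats true tangent spaces, and Section 3 proves the lower bound for PCA.

## 1 Preliminaries: Ellipsoid Complexes and Recovery

In this section we define the complexes, the manifolds, and the notion of recovery. Throughout, $1\le m<n$. Unless stated otherwise, constants depend only on $m$, including those implied by $O$, $\lesssim$ and $\asymp$. We write $B_r(x)$ for a closed Euclidean ball and $\omega$ for the volume of the unit $m$-ball.

**Definition 1.1 (Rips-Type Ellipsoid Complex [CKM+24]).** Let $X\subset\mathbb R^n$ be finite, with an $m$-dimensional subspace $T_x$ chosen for each $x\in X$. For $q\ge1$ and $\varepsilon>0$, let $E^q_\varepsilon(x)$ be the closed ellipsoid centered at $x$ with semi-axes $\varepsilon$ along $T_x$ and $\varepsilon/q$ along $T_x^\perp$. The complex $E^q_\varepsilon(X)$ is the flag complex of the intersection graph of these ellipsoids.

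In the **true-tangent complex** of $X\subset M$, we take $T_x=T_xM$. In the **PCA complex**, $T_x$ is spanned by the first $m$ principal directions of the $k\ge n$ nearest neighbors of $x$ in $X\setminus\{x\}$, centered at their mean. Ties are broken arbitrarily. For $q=1$ both are the Rips complex.

**Definition 1.2 (Bottleneck Width).** For $0<w\le1/2$, let $\mathcal M_w$ be the class of smooth closed $m$-manifolds $M\subset\mathbb R^n$ such that

- every unit-speed geodesic has acceleration at most $1$ in $\mathbb R^n$;
- $\|x-y\|\ge w$ whenever $d_M(x,y)\ge1$.

Here $d_M$ is the intrinsic distance, which is infinite between components. A finite set $X\subset M$ is **$h$-dense** if every point of $M$ is within $d_M$-distance $h$ of $X$.

**Definition 1.3 (Recovery).** In a complex with vertex set $X\subset M$, a **bridge** is an edge between different components of $M$. The complex **recovers** $M$ if it has no bridge and, for each component $M'$, the subcomplex induced on $X\cap M'$ is homotopy equivalent to $M'$.

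A complex with an isolated vertex does not recover $M$, since no component of $M$ is contractible.

For $M\in\mathcal M_w$, Taylor's formula gives
$$\|\exp_x(v)-x-v\|\le\tfrac12\|v\|^2,\qquad \|x-y\|\ge d-\tfrac12d^2\quad\text{if }d=d_M(x,y)<\infty. \tag{1}$$
Sectional curvatures are at most $1$ by the Gauss equation, and closed geodesics have length at least $2\pi$ by Fenchel's theorem. Klingenberg's lemma then gives injectivity radius at least $\pi$, so the convexity radius is at least $\pi/2$. The following quantitative form of Latschev's theorem therefore applies to each component.

**Theorem 1.4 ([Maj23, Theorem 3.7], with $\zeta=1/14$).** *Let $M$ be a closed connected Riemannian manifold with sectional curvature at most $1$ and convexity radius at least $\pi/4$. Let $Y$ be a compact metric space with $14\,d_{GH}(M,Y)<\beta<7\pi/32$. Then the complex of finite subsets of $Y$ of diameter less than $\beta$ is homotopy equivalent to $M$.*

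All our examples lie in $\mathbb R^{m+1}\subset\mathbb R^n$. So do their tangent spaces and, almost surely, their PCA spaces, because any $m+1$ random sample points are affinely independent. Orthogonal projection to $\mathbb R^{m+1}$ then maps each ellipsoid into itself. We may therefore compute all intersections in $\mathbb R^{m+1}$.

We call the last coordinate of $\mathbb R^{m+1}$ the *height* and the others *horizontal*. Fix a smooth closed convex hypersurface $\Sigma\subset\mathbb R^{m+1}$ of reach at least $2$ whose top face contains the horizontal disc of radius $10$ about the origin. Let $\Sigma_t$ be its parallel hypersurface at signed distance $t$.

## 2 Ellipsoid Complexes with True Tangent Spaces

In this section we determine what ellipsoids achieve when their orientations are correct.

**Theorem 2.1.** *Let $0<w\le1/2$ and $q\ge1$.*

*(a) If $X$ is $h$-dense in $M\in\mathcal M_w$ and*
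$$13h\le\varepsilon\le\min\Bigl\{\frac{qw}{3},\frac1{200q}\Bigr\},$$
*then the true-tangent complex $E^q_\varepsilon(X)$ recovers $M$.*

*(b) There are constants $C,V$ with the following property. If $h=C\min\{qw,1/q\}\le1$, then some $M\in\mathcal M_w$ of volume at most $V$ has an $h$-dense sample whose true-tangent complex recovers $M$ at no scale.*

### 2.1 Proof of Recovery

We place the complex between two nearby Rips complexes, a situation also studied in [ALS13].

*Proof of Theorem 2.1(a).* By convexity, $E^q_\varepsilon(x)$ contains $x+v+e$ whenever $v\in T_x$ and $\|v\|+q\|e\|\le\varepsilon$. Suppose $d_M(x,y)\le1.98\varepsilon$. Since $0.99\varepsilon+q\varepsilon^2/2\le\varepsilon$, (1) shows that the geodesic midpoint lies in both ellipsoids.

Conversely, suppose that the two ellipsoids meet. By (1), a common point is within $\varepsilon/q+\varepsilon^2/2\le1.01\varepsilon/q$ of points $x',y'\in M$ with $d_M(x,x'),d_M(y,y')\le\varepsilon$. Thus $\|x'-y'\|<w$, so $d_M(x',y')<1$. Now (1) gives $d_M(x',y')\le4.04\varepsilon$, and hence $d_M(x,y)<1$. Since $\|x-y\|\le2\varepsilon$, another use of (1) gives $d_M(x,y)\le2.02\varepsilon$. In particular, there is no bridge.

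On the sample points of one component, set $d'=d_M+0.06\varepsilon$ for edges and $d'=d_M+0.12\varepsilon$ for other pairs of distinct points. This is a metric, and the edges are exactly the pairs with $d'<2.1\varepsilon$. Its Gromov–Hausdorff distance to the component is at most $h+0.06\varepsilon<2.1\varepsilon/14$. Theorem 1.4 completes the proof. ∎

Small intrinsic balls of radius $h$ have volume $\gtrsim h^m$. By a union bound over a net, $O(h^{-m}\log(1/h))$ uniform points are therefore $h$-dense with probability tending to $1$ as $h\to0$, provided the volume is bounded. This gives the following.

**Corollary 2.2.** *For each $V$ there is $C=C(m,V)$ such that the following holds for $N$ independent uniform points on any $M\in\mathcal M_w$ of volume at most $V$, with probability tending to $1$ as $w\to0$.*

- *If $N\ge Cw^{-m}\log(1/w)$, the Rips complex recovers $M$ at some scale.*
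- *If $N\ge Cw^{-m/2}\log(1/w)$, the true-tangent complex with $q=w^{-1/2}$ recovers $M$ at some scale.*

### 2.2 Obstructions for Thick and Thin Ellipsoids

Thick ellipsoids reach across the bottleneck, while thin ones create spurious cycles.

*Proof of Theorem 2.1(b).* In both examples below, we choose the sample so that one point on a flat face has no other sample point of its component within distance $h/2$. This excludes all scales $\varepsilon<h/4$.

If $qw\le1/q$, take $M=\Sigma\cup\Sigma_w$ and sample the centers of both top faces. They form a bridge for $\varepsilon\ge qw/2$. This covers the remaining scales when $C\ge2$.

Now let $1/q<qw$, so that $h=C/q$ and $q\ge C$. Take two well-separated translates of $\Sigma$ with coplanar top faces, and sample the centers of these faces. They form a bridge for all $\varepsilon$ above a constant $\varepsilon_0$. As a third component take a large, distant dilate of $\Sigma$. We modify its top face to exclude the scales between $h/4$ and $\varepsilon_0$.

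Fix a smooth function $\psi$ on $\mathbb R^m$, supported in $\|u\|\le9$, such that for $\|u\|\le5$ we have $\psi(u)=0$ if $u_1\le1.6$ and $\psi(u)=20$ if $u_1\ge1.7$. Put $b=\sqrt C/q$. For each $d=1.1^i h/4\le\varepsilon_0$ with $i\ge0$, replace a disc of radius $10d$ by the graph of $(d/q)\psi(u/d)$, where $u$ is centered on the disc. Sample this graph above the grid $b\mathbb Z^m$.

Next, adjust the graph within $b/3$ of each grid point with $\|u\|\le5d$, keeping the sample points fixed. Make the tangent space horizontal at each of them, except at the central point $x$, where we make it the graph of $20u_1/q$. All slopes are $O(1/q)$, and all second derivatives are $O(1/(qb))=O(C^{-1/2})$.

We install two copies of each modification, on disjoint discs. The radii sum to $O(\varepsilon_0)$, so a dilate of constant size has room for them. For large $C$, the resulting manifold belongs to $\mathcal M_w$ and the sample extends to an $h$-dense one.

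Let $d\le\varepsilon\le1.1d$, and multiply all heights by $q$. The horizontal ellipsoids become balls of radius $\varepsilon$. The ellipsoid at $x$ lies in $\{(u,t):|t-20u_1|\le2\varepsilon\}$ and contains $(0.9d\,e_1,18d)$.

Call a neighbor of $x$ in the complex *low* if $u_1\le1.6d$, and *high* otherwise. Low neighbors have height $0$. The ball of a high neighbor meets the ellipsoid at $x$ in a point with first coordinate at least $0.5d$. Its center therefore has height at least $10d-3\varepsilon>2\varepsilon$. Hence no low neighbor is adjacent to a high one. It follows that the indicator of the edges from $x$ to its high neighbors is a cocycle over $\mathbb Z/2$.

For large $C$, consecutive sample points above the positive $u_1$-axis are within $0.1d$ of each other. The first is a low neighbor. The graph reaches height $18d$ at some $u_1\in[1.6d,1.7d]$, so one of these points is a high neighbor. Together with $x$ they give a cycle on which the cocycle equals $1$.

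The two copies show that $H^1(\,\cdot\,;\mathbb Z/2)$ has dimension at least $2$ on the sample of the third component. That subcomplex is not homotopy equivalent to a sphere. ∎

## 3 A Lower Bound for PCA Ellipsoid Complexes

The aim of this section is to show that PCA loses the improvement in Corollary 2.2.

**Theorem 3.1.** *There are constants $c,J,V>0$ such that, for all sufficiently small $w$, some $M_w\in\mathcal M_w$ with $J$ components and volume at most $V$ has the following property. Let $X$ consist of $N$ independent uniform points on $M_w$, where*
$$w^{-m/2}\le N\le c\,w^{-m}\log(1/w).$$
*With probability $1-O(N^{-1/2})$, the PCA complex $E^q_\varepsilon(X)$ has a bridge or an isolated vertex for every $n\le k\le cN$, every $q\ge1$ and every $\varepsilon>0$.*

In the degree-zero barcode, a bar belonging to a single point thus survives until two true components have merged. Corollary 2.2, with $q=1$, shows that the upper limit on $N$ is sharp up to a constant.

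### 3.1 Notation

Until the last step of the proof, $X$ is a Poisson process of intensity $\lambda$ on a hypersurface in $\mathbb R^{m+1}$. We write
$$E(x)=E^q_\varepsilon(x),\qquad \Pi_x=x+T_x,\qquad D_x=\Pi_x\cap B_\varepsilon(x).$$
Thus $D_x\subset E(x)\subset B_\varepsilon(x)$. We call $x$, or its hyperplane, **steep** if $\Pi_x$ makes an angle of at least $45^\circ$ with the horizontal, and **level** if this angle is at most $10^\circ$.

### 3.2 Obstructions Caused by Steep Ellipsoids

We begin with two elementary facts.

**Lemma 3.2 (Disjoint Discs).** *If $d=\|x-y\|<\varepsilon$ and $D_x\cap D_y=\emptyset$, then $\sin\angle(\Pi_x,\Pi_y)\le d/(\varepsilon-d)$. In particular, a steep point and a level point within distance $\varepsilon/3$ are adjacent.*

*Proof.* The disc $\Pi_x\cap B_{\varepsilon-d}(x)$ lies in $D_x\cap B_\varepsilon(y)$, so it misses $\Pi_y$. On this disc, the signed distance to $\Pi_y$ is an affine function without zeros. Its absolute value at $x$ is at most $d$, and its gradient has norm $\sin\angle(\Pi_x,\Pi_y)$. This proves the bound. The last claim follows from $\sin35^\circ>1/2$. ∎

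**Lemma 3.3 (Steep PCA).** *Suppose the heights of the $k$ nearest neighbors of $x$ have variance $\sigma_1^2$, and their mean squared distance from some vertical line is $\sigma_2^2$. If $\sigma_1>3\sigma_2$, then PCA makes $x$ steep.*

*Proof.* The unit normal of $\Pi_x$ minimizes the standard deviation of the neighbors, and this minimum is at most $\sigma_2$. If its vertical coordinate is $\nu_0$, then $|\nu_0|\sigma_1-\sigma_2\le\sigma_2$. Hence $|\nu_0|<2/3<\cos45^\circ$. ∎

The next proposition is the main tool, and it assumes nothing about how the spaces $T_x$ are chosen. If there is no bridge, nearby discs are stacked like pages. A steep page usually contains no two sample points of the same component, and there are too few ways to arrange the pages to overcome this. The counting follows the Peierls argument from percolation theory. Set $A=1000m$.

**Proposition 3.4 (Steep Ellipsoids in a Ladder).** *For every sufficiently large integer $L$ the following holds. Let $\lambda r^m\ge1$ and let $z_0$ have height $0$. Suppose that $2L+1$ distinct components coincide inside $B_{5Ar}(z_0)$ with the horizontal hyperplanes at heights $jr/L$, $|j|\le L$. Call these the ladder sheets.*

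*Outside an event of probability at most $\exp(-\sqrt L\,\lambda r^m)$, the complex has a bridge or an isolated vertex for every $\varepsilon\in[Ar,2Ar]$, every $q$, and every choice of the spaces $T_x$ that makes some sample point in $B_r(z_0)$ steep.*

*Proof.* Rescale so that $r=1$ and $z_0=0$; then $\lambda\ge1$. Put
$$\rho=\frac1{100m},\qquad C_0=4000mA,\qquad S=11C_0,$$
$$\delta=\frac{L^{-2/3}}{\lambda},\qquad I=\Bigl\lfloor\frac{\rho}{S\delta}\Bigr\rfloor,\qquad \tau_i=iS\delta\quad(1\le i\le I).$$
Implied constants in this proof do not depend on $L$. By increasing $L$ we may make $\delta$ as small as needed.

**Step 1: codes.** Fix a finite set of unit normals of steep hyperplanes that approximates every such normal to within angle $1/A$. For each $\nu$ in this set, identify $\nu^\perp$ with $\mathbb R^m$ by an orthonormal basis $e_1,\dots,e_m$. Write points as $z=v+t\nu$ with $v\in\nu^\perp$.

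A *code* consists of such a $\nu$ and vectors $G_1,\dots,G_I\in\frac{\delta}{mA}\mathbb Z^m$ with
$$\|G_i\|\le5/A,\qquad \|G_{i+1}-G_i\|\le(2S+2)\delta/A.$$
There are $O(\delta^{-m})=O(I^m)$ choices for $G_1$ and $O(1)$ choices for each later vector. Hence there are at most $C_1^I$ codes, for a constant $C_1$.

Given a code, put $\ell_i(v)=\tau_i+\langle G_i,v\rangle$ and $g_i(z)=t-\ell_i(v)$. The *boxes* of index $i$ are the sets
$$\{z:\|v-e\|\le\rho,\ |g_i(z)-\theta\delta|\le\delta\}.$$
The *central box* has $(e,\theta)=(0,0)$. The other $4m$ boxes have $e\in\{\pm e_j/2\}$ and $\theta=\pm10$. Each box lies within $3\rho$ of its point $e$. Boxes of different indices are disjoint, because $\ell_{i+1}-\ell_i>22\delta$ on $\|v\|\le1$. We also define the slab
$$U_i=\{z\in B_{5A}(0):|g_i(z)|\le C_0\delta\}.$$

**Step 2: the exceptional event.** Call $i$ *full* if each of its boxes contains sample points from at least four ladder sheets. A *pair for $i$* is a set of two sample points in $U_i$ on the same ladder sheet. A code is *bad* if at least $I/2$ indices are not full, or if at least $I/2$ indices have mutually disjoint pairs.

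The hyperplane $g_i=\theta\delta$ makes an angle of at least $40^\circ$ with the horizontal. Its part over $\|v-e\|\le\rho/2$ therefore crosses $\gtrsim L$ ladder sheets, and each of them meets the box in volume $\gtrsim\delta$. These sheets independently have a sample point in the box with probability $\gtrsim L^{-2/3}$. So the probability that $i$ is not full tends to $0$ as $L\to\infty$. These events are independent for different $i$.

The same angle bound shows that $U_i$ meets each ladder sheet in volume $O(\delta)$. The expected number of pairs for $i$ is thus
$$O\bigl(L(\lambda\delta)^2\bigr)=O(L^{-1/3}).$$
The factorial moment measures of a Poisson process are product measures. For a given set of indices, the expected number of choices of mutually disjoint pairs is therefore the product of these expectations.

Consequently a fixed code is bad with probability at most $2^{I+1}p_L^{I/2}$, where $p_L\to0$ as $L\to\infty$. Since $I\asymp L^{2/3}\lambda$, for large $L$ the probability that any code is bad is at most
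$$C_1^I2^{I+1}p_L^{I/2}\le e^{-I}\le e^{-\sqrt L\lambda}.$$

It remains to find a bad code whenever some $o\in X\cap B_1(0)$ is steep and the complex has neither a bridge nor an isolated vertex.

**Step 3: the code of a complex.** Choose $\nu$ within angle $1/A$ of a normal of $\Pi_o$. Let $Y$ be the set of sample points in $B_1(0)$ on ladder sheets other than the component of $o$. By Lemma 3.2, for $y\in Y$ the hyperplane $\Pi_y$ is the graph of a function
$$\ell_y(v)=\tau_y+\langle G_y,v\rangle,\qquad \|G_y\|\le4/A.$$
The part of this graph over $\|v\|\le A/2$ lies in $D_y$.

Call $y,y'\in Y$ *comparable* if $\ell_y-\ell_{y'}$ has no zero on $\|v\|\le A/2$. Points on different sheets are comparable, since there is no bridge. Comparable points satisfy
$$\|G_y-G_{y'}\|\le(2/A)|\tau_y-\tau_{y'}|.$$

Choose a maximal pairwise comparable set $\mathcal F\subset Y$. Interpolate $\tau_f\mapsto G_f$ linearly for $f\in\mathcal F$, and extend by constants to a $(2/A)$-Lipschitz function $G$ on $\mathbb R$. If $Y$ is empty, take $G=0$. Rounding $G(\tau_i)$ to the lattice gives a code with $\|G_i-G(\tau_i)\|\le\delta/A$.

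Let $i$ be full. We claim that some $f\in\mathcal F$ has $|\tau_f-\tau_i|\le2\delta$. Suppose not, and let $f^-,f^+$ be the members whose intercepts are nearest below and above $\tau_i$, where they exist. The central box contains a point $y\in Y$ on neither of their sheets. It lies above the graph of $\ell_{f^-}$ and below that of $\ell_{f^+}$. By comparability, $\ell_{f^-}<\ell_y<\ell_{f^+}$ throughout $\|v\|\le A/2$. We could then add $y$ to $\mathcal F$, a contradiction.

For this $f$ we have $\|G_f-G_i\|\le5\delta/A$. Let $y\in Y$ lie in a box $(e,\theta)$ of index $i$, on a different sheet from $f$. At the $v$-coordinate of $y$ we have $|\ell_y-\ell_f|\le14\delta$. Comparability gives $\|G_y-G_f\|\le14\delta/(A/2-1)$, so $\|G_y-G_i\|\le34\delta/A$. Hence
$$|\ell_y-\ell_i-\theta\delta|\le2\delta\ \text{ on }\|v\|\le1,\qquad |\ell_y-\ell_i|\le120\delta\ \text{ on }\|v\|\le3A. \tag{2}$$

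**Step 4: trapping a point.** For each full $i$, choose $x_i\in Y$ in the central box, off the sheet of $f$. In each other box choose a *guard* in $Y$, off the sheets of $f$ and $x_i$. We claim that for every $x'\in X$,
$$E(x')\cap E(x_i)\ne\emptyset\quad\Longrightarrow\quad |g_i|\le C_0\delta\ \text{ on }E(x'). \tag{3}$$

By (2), the disc of a guard passes within $13\delta$ of $x_i$. So the short semi-axis of $E(x_i)$ is less than $13\delta$.

Fix $p\in E(x')\cap E(x_i)$ and put $d=\|p-x_i\|\le\varepsilon$. We first find $e\in\{\pm e_j/2\}$ whose two guards $y^\pm$ satisfy
$$\|p-y^\pm\|\le\varepsilon-\frac1{4m}. \tag{4}$$
If $d\le\varepsilon/2$, any $e$ works. Otherwise, the bounds on the slope and thickness of $E(x_i)$ show that the $v$-part of $p-x_i$ has norm at least $0.9d$. Choose $e$ with $\langle e,p-x_i\rangle\ge0.45d/m$. Since $y^\pm-x_i$ is within $6\rho$ of $e$ and $d\ge500m$,
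$$\|p-y^\pm\|^2\le d^2-\frac{0.78d}{m}+1\le\Bigl(d-\frac1{4m}\Bigr)^2.$$
This proves (4).

Let $z\in E(x')$, and put $p'=p+\kappa(z-p)$ with $\kappa=1/(16mA)$. Then $\|p'-p\|\le1/(4m)$, so the polygonal path $x_i,p,p'$ lies in both balls $B_\varepsilon(y^\pm)$. It also lies in $E(x_i)\cup E(x')$. As there is no bridge, it misses both hyperplanes $\Pi_{y^\pm}$.

By (2), the path starts between these hyperplanes, so it stays between them. Thus $|g_i(p)|,|g_i(p')|\le120\delta$. Since $g_i$ is affine,
$$|g_i(z)|\le120(1+2/\kappa)\delta\le C_0\delta.$$
This proves (3), which also covers $x'=x_i$.

**Step 5: disjoint pairs.** As $x_i$ is not isolated, it has a neighbor $x_i'$ in its own component. This neighbor lies in $B_{4A+1}(0)$. By (3), $\{x_i,x_i'\}$ is a pair for $i$.

Suppose the pairs of two full indices $i\ne j$ share a point $x'$. By (3), both $|g_i|$ and $|g_j|$ are at most $C_0\delta$ on $D_{x'}$, a disc of radius at least $A$. They are therefore at most $5C_0\delta$ on $\Pi_{x'}\cap B_{5A}(x')$.

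The gradient of $g_i$ along $\Pi_{x'}$ has norm at most $C_0\delta/A$. For small $\delta$, this makes $\Pi_{x'}$ a graph over $\nu^\perp$ of slope at most $1/10$. So it meets the axis $v=0$ within $B_{5A}(x')$. Evaluating $g_i-g_j$ there gives
$$|\tau_i-\tau_j|\le10C_0\delta<S\delta,$$
a contradiction. The full indices thus have mutually disjoint pairs, and the code is bad. ∎

### 3.3 Construction of the Manifolds

Define $c_1$ by $\omega(3c_1)^m=1/4$. Fix $L$ as in Proposition 3.4, so large that
$$\sqrt L\,\bigl(c_1/(2A)\bigr)^m\ge3. \tag{5}$$
Put
$$\gamma=\frac1{100},\qquad K=\bigl\lceil8(2L+1)\gamma^{-1}(6/\gamma)^m\bigr\rceil,\qquad J=2(K+L)+1.$$

Start with the $J$ hypersurfaces $\Sigma_{2jw}$, $|j|\le K+L$, whose top faces are parallel sheets. The middle $2L+1$ sheets form the **ladder**. The top $K$ and bottom $K$ sheets form the two **stacks**. Let $\mathcal D=\{2^iw:i\ge1\}$, and let $s_0\le(10AL)^{-2}$ be a small constant. We deform the sheets in two stages.

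1. For each $s\in\mathcal D$ with $s\le s_0$, choose a horizontal disc of radius $C_2\sqrt s$. Over it, raise the upper stack by $s$ and lower the lower stack by $s$.
2. Inside this disc, for each $a\in\mathcal D$ with $La\le s/2$, choose a disc of radius $\sqrt a$. Over it, move the ladder sheets to the heights $ja$, $|j|\le L$. We call this smaller disc the **site** $(s,a)$.

For each displacement, we use a single bump function with values in $[0,1]$ for all the sheets involved. A displacement of size $t$ can be cut off over a distance $O(\sqrt t)$ with Hessian of norm at most $1$.

For fixed $s$, the radii of the second-stage supports sum to $O(\sqrt s)$. For a large constant $C_2$, they fit disjointly in the first-stage disc, at distance at least $\sqrt s$ from its boundary. The radii of the first-stage supports sum to $O(\sqrt{s_0})$, so they fit disjointly in the unit disc when $s_0$ is small.

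Call the result $M_w$. Its curvature is at most $1$, consecutive sheets have vertical gaps of at least $2w$, and all slopes are $O(\sqrt{s_0})$. Each component is $C^1$-close to $\Sigma$. For small $s_0$ and $w$, it follows that $M_w\in\mathcal M_w$, with volume between $1$ and a constant $V$. The middle component $\Sigma$ has not moved.

### 3.4 Proof of the Lower Bound

We exclude small scales first, then small neighborhoods, and then large neighborhoods. Put
$$\lambda=N/\operatorname{vol}(M_w),\qquad h_N=(\log N/\lambda)^{1/m}.$$
The assumed range of $N$ gives $\log(1/w)\le2\log N$ and
$$w\le(2c)^{1/m}h_N. \tag{6}$$
We choose $c$ last, so $w/h_N$ may be made smaller than any constant that arises below.

#### 3.4.1 Small Scales

**Lemma 3.5.** *With probability $1-O(1/N)$, every ellipsoid complex on $X$ with $\varepsilon\le c_1h_N$ has a bridge or an isolated vertex.*

*Proof.* The top face of $\Sigma$ contains $\gtrsim N/\log N$ disjoint discs of radius $3c_1h_N$. Consider the event that such a disc contains exactly one sample point, and that this point is within $c_1h_N$ of its center. Its probability is $\omega c_1^m(\log N)N^{-1/4}$. By independence, one of these events occurs with probability $1-O(1/N)$. The resulting point has no neighbor in its own component. ∎

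#### 3.4.2 Small Neighborhoods

Choose $c_2>0$ with $24c_2\le c_1$ and $J\omega(12c_2)^m\le1/4$. Put $c_3=\omega(c_2/20)^m/2$.

**Lemma 3.6.** *With probability $1-O(1/N)$, the PCA complex has a bridge for all $n\le k\le c_3\log N$, all $q$, and all $\varepsilon\ge c_1h_N$.*

*Proof.* By (6), there is a site $(s,a)$ with $c_2h_N\le a\le2c_2h_N$. Fix $k$ and a disc of radius $6a$ in this site, centered at $u_0$. Consider the event that the sheets over this disc carry only the following sample points:

- $\lfloor k/2\rfloor+1$ points at height $0$ and $\lceil k/2\rceil$ at height $a$, within horizontal distance $a/20$ of $u_0$;
- $k+1$ points at height $a$, within horizontal distance $a/20$ of $u_0+3ae_1$.

Each of the three small discs has expected count $\mu=\lambda\omega(a/20)^m\ge k+1$. Since $\mu^j/j!\ge1$ for $j\le\mu$, the event has probability at least
$$\exp\bigl(-J\lambda\omega(6a)^m\bigr)\ge N^{-1/4}.$$
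The site contains $\gtrsim a^{-m/2}\gtrsim(N/\log N)^{1/2}$ disjoint discs of radius $6a$. With probability $1-O(1/N)$, the event therefore occurs somewhere for every $k$.

In either cluster, the $k$ nearest neighbors of a point are the other points of that cluster. Let $x$ be a point of height $0$ in the first cluster. Lemma 3.3 applies with $\sigma_1^2\ge2a^2/9$ and $\sigma_2\le a/20$, so $x$ is steep. The neighbors of a point $y$ in the second cluster almost surely span a horizontal hyperplane, so $y$ is level. Since $\|x-y\|\le4a\le\varepsilon/3$, Lemma 3.2 gives a bridge. ∎

#### 3.4.3 Large Neighborhoods

For $c_3\log N<k\le cN$, let $s=s(k)$ be the largest number $2^iw$, $i\in\mathbb Z$, such that
$$2(2L+1)\lambda\omega(3s)^m\le\gamma k/2. \tag{7}$$
Then $\lambda s^m\asymp k$, and the choice of $K$ gives
$$K\lambda\omega(\gamma s)^m\ge2k. \tag{8}$$
Define $s'$ by $K\lambda\omega(4s')^m=k/2$. Thus $s'\asymp s\gtrsim h_N$ and $4s'\le\gamma s$. For small $c$ we have $s\in\mathcal D$, $s\le s_0$, and $Jw\le\min\{\gamma^2s,s'\}$.

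**Lemma 3.7 (PCA Turns Across the Ladder).** *With probability $1-O(1/N)$, the following holds for every such $k$ and every site $(s(k),a)$ with $a\ge h_N^{3/2}$. There is a steep sample point $x$ of height $0$ within $\sqrt a/2$ of the center of the site. There is also a level sample point $y$ on the upper stack with $\|x-y\|\le2s$.*

*Proof.* Put $\eta=\min\{s,\sqrt a/4\}$. A *trial* at a horizontal position $u_0$ within $\sqrt a/4$ of the center succeeds if the following conditions hold.

1. The middle sheet has a sample point within $\eta$ of $(u_0,0)$. Let $x=(u,0)$ be the nearest one.
2. The ladder has at most $\gamma k$ points within horizontal distance $3s$ of $u_0$.
3. The upper stack has more than $k$ points within horizontal distance $\gamma s$ of $u$, and at most $k$ within $4s'$.
4. Over each of the $2m$ discs of radius $s'/(4m)$ centered at $u\pm s'e_j/2$, the upper stack has at least half its expected number of points.
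5. Each stack contains at least $k/3$ of the $k$ nearest neighbors of $x$.

*The point $x$ is steep.* Near the site, stack heights have absolute value between $s$ and $s+Jw\le(1+\gamma^2)s$. By condition 3, all neighbors of $x$ are within $s\sqrt{1+4\gamma^2}$ of it. Those on the stacks are then within horizontal distance $2\gamma s$ of $x$. By condition 2, at most $\gamma k$ neighbors lie elsewhere. Together with condition 5, this gives
$$\sigma_2^2\le4\gamma^2s^2+4\gamma s^2\le\frac{s^2}{24},\qquad \sigma_1^2\ge\frac13\cdot\frac13\,(2s)^2.$$
Lemma 3.3 applies.

*There is a level point $y$.* Take any point $y$ counted in condition 4; then $\|x-y\|\le2s$. By condition 3, its neighbors are at distance less than $s/2$, so they all lie on the upper stack.

The points counted in condition 4 lie in $B_{3s'}(y)$, which contains at most $k$ sample points. All of them except $y$ are therefore neighbors of $y$. In every horizontal direction, two of the $2m$ discs are separated by at least $s'/(2m)$, and each carries $\gtrsim k$ neighbors. So the standard deviation is $\gtrsim s$ in every horizontal direction, while vertically it is at most $Jw$. The unit direction of least variance thus has horizontal part $O(w/s)$. By (6), $y$ is level when $c$ is small.

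*Some trial succeeds.* Condition 1 fails with probability $\exp(-\lambda\omega\eta^m)$. The area element of a ladder sheet is at most twice the horizontal one, and the stacks are sampled independently of $x$. By (7), (8), the definition of $s'$, and Chernoff bounds, conditions 2–4 fail with probability exponentially small in $k$.

Conditions 1–3 imply that at least $(1-\gamma)k$ neighbors of $x$ lie on the stacks. Near the site the two stacks are mirror images. Conditionally on everything except the signs of the heights of the stack points there, these signs are independent and fair, and they do not affect distances to $x$. So the probability that conditions 1–3 hold and condition 5 fails is also exponentially small in $k$.

Since $k\gtrsim\lambda\eta^m$ and $\lambda\eta^m\to\infty$, a trial fails with probability at most $\exp(-c_4\lambda\eta^m)$ for a constant $c_4>0$. Trials more than $6s$ apart are independent, and there is room for $\gtrsim(\sqrt a/\eta)^m$ of them. All fail with probability at most $\exp(-c_5\lambda a^{m/2})$ for a constant $c_5>0$. Here $\lambda a^{m/2}\gtrsim N^{1/4}$. A union bound over $k$ and the $O(\log^2N)$ sites completes the proof. ∎

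#### 3.4.4 All Parameters at Once

*Proof of Theorem 3.1.* Consider the sites $(s,a)$ with $r=La\ge c_1h_N/(2A)$. In each, take an $r$-net of the concentric disc of radius $\sqrt a/2$ at height $0$. The choice of $s_0$ gives $5Ar\le\sqrt a/2$, so Proposition 3.4 applies at every net point.

There are $O(N\log^2N)$ net points. By (5), each exceptional event has probability at most $N^{-3}$. With probability $1-O(1/N)$, none occurs and the conclusions of Lemmas 3.5–3.7 hold. Assume this, and let $k,q,\varepsilon$ be given.

By Lemmas 3.5 and 3.6 we may assume $\varepsilon>c_1h_N$ and $k>c_3\log N$. Put $s=s(k)$. Since $\min\{\varepsilon,6s\}\gtrsim h_N$, (6) provides $a\in\mathcal D$ with
$$ALa\le\min\{\varepsilon,6s\}\le2ALa.$$
Then $La\le s/2$ and $a\gtrsim h_N$. So $(s,a)$ is a site, and for small $w$ Lemma 3.7 supplies points $x$ and $y$ there.

If $\varepsilon\ge6s$, these points form a bridge by Lemma 3.2. Otherwise $Ar\le\varepsilon\le2Ar$ for $r=La$, and in particular $r\ge c_1h_N/(2A)$. The steep point $x$ is within $r$ of a net point, so Proposition 3.4 gives a bridge or an isolated vertex.

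Finally, the Poisson process has exactly $N$ points with probability $\asymp N^{-1/2}$. Conditionally on this event, the points are independent and uniform. The exceptional probability for such a sample is therefore $O(N^{-1/2})$. ∎

**Remark 3.8.** The proof allows a different axis ratio at each sample point. Also, Lemmas 3.5 and 3.6 use only two parallel sheets. For $k\le c_3\log N$, and so for every fixed $k\ge n$, failure already occurs on $\Sigma\cup\Sigma_a$ for a suitable $a\asymp(\log N/N)^{1/m}$.

## 4 Conclusion and Future Directions

On manifolds of bounded curvature and volume, the worst-case saving from ellipsoids depends on how they are oriented.

- With true tangent spaces, the admissible spacing has order $\min\{qw,1/q\}$. Flattening helps until $q\asymp w^{-1/2}$ and hurts afterwards.
- With PCA on $n\le k\le cN$ neighbors, the same samples of $M_w$ that suffice for true tangent spaces fail for every parameter choice, until $N$ is within a constant factor of what balls require.

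These statements are consistent with the experiments of [CKM+24], since they leave room for constant-factor gains and for easier shapes. They show that a general guarantee of a larger gain cannot come from tuning $q$, $\varepsilon$, or $k\le cN$.

Several cases are not settled here. Our manifolds have a large constant number of sheets, and the best rate for two sheets and $k\gg\log N$ remains open. We have not treated $k>cN$, noisy samples, or ellipsoids with unequal tangent semi-axes. Finally, Theorem 3.1 concerns recovery as in Definition 1.3. It does not exclude an accidental agreement of Betti numbers, or recovery after further processing of the complex.
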